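# A Short Proof of the Universal Duality Theorem in Conic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual pair of finite-dimensional conic programs has *universal duality* if its duality gap is zero for every linear objective function and every right-hand side. For a fixed closed, convex, solid, pointed cone, Schurr, Tits and O'Leary characterized the constraint matrices with this property. They showed that these matrices form an open dense set of full measure, and that the property can be tested with one conic program.

We give short proofs of all three results, using only the separating hyperplane theorem, compactness and Fubini's theorem. The main simplification is in the proof of genericness, which originally rested on a theorem of Zalgaller about the boundaries of convex bodies. We observe instead that the exceptional matrices fall into finitely many closed classes, and that within each class one entry of the matrix is determined by the others. This argument applies to arbitrary closed convex cones.

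**Keywords.** Conic convex optimization, duality gap, universal duality, generic property, ill-posed instance.

## 1 Introduction and background

The optimal values of a conic program and its dual need not agree. Schurr, Tits and O'Leary [11] asked which constraint matrices make them agree for all objective functions and right-hand sides. For a closed, convex, solid, pointed cone, their main result has three parts:

1. Universal duality holds exactly when one of two conditions, called $\mathrm{P_o}$ and $\mathrm{P_c}$, is satisfied [11, Theorems 3.8 and 3.10].
2. It holds on an open dense set of matrices whose complement has Lebesgue measure zero [11, Theorems 4.4–4.7].
3. It can be decided from two rank conditions and the sign of the value of one conic program [11, Theorem 5.3].

In [11], the first part is derived from the duality theorem under Slater's condition, a conic version of Stiemke's alternative, and facts about recession directions and relative interiors. Ajayi et al. [1] give a later treatment of such sufficient conditions. The second part is the difficult one. Its proof invokes a theorem of Zalgaller [13] on subspaces that support a convex body along a segment. It then transfers Hausdorff measure from the Grassmann manifold to the space of matrices, and treats several rank cases separately.

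The exceptional set also occurs in the theory of condition numbers that originates with Renegar [9], as the set of *ill-posed* instances of a homogeneous feasibility problem. The closest result to ours is that of Amelunxen and Lotz [2, Proposition 2.6]; see also [3]. They show that this set is closed and has measure zero for two closed convex cones with nonempty interior. The usual tool for such statements in conic integral geometry is the theorem that randomly rotated cones touch with probability zero; see [12, Section 13.2] and [6, Appendix B].

Two other lines of work are related. Dunagan, Spielman and Teng [4] obtain quantitative estimates for systems of linear inequalities by varying one row at a time, using Helly's theorem and bounds on the Gaussian measure of convex boundaries. Dür, Jargalsaikhan and Still [5] give an easy proof that Slater's condition is generic. That statement concerns almost all instances, whereas universal duality concerns every objective function and right-hand side.

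Our proof of genericness needs no information about the boundary of a convex set. It pairs a solution of the homogeneous primal system for one matrix with a solution of the homogeneous dual system for another. When the matrices differ in a single entry, the resulting inequality determines the sign of the difference. We have not found this argument in the literature, but its ingredients have precedents. The pairing is familiar from the sensitivity analysis of matrix games [7]. Showing that one coordinate has at most one bad value is the idea behind the isolation lemma [8].

For the characterization we use the classical separation argument behind Slater's theorem, and we claim no novelty for it. Applied once to the symmetric formulation used in [1, 2], it replaces the chain of intermediate results in [11].

Section 2 lists the facts we use. Sections 3, 4 and 5 prove the three parts in turn, without relying on any result of [11], and Section 6 concludes.

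## 2 Notation and preliminaries

All spaces are finite-dimensional Euclidean spaces, and we write operators as matrices in orthonormal coordinates. The choice of coordinates does not affect which sets of operators are open, dense, or of measure zero. The adjoint and nullspace of $A$ are $A^*$ and $\mathcal N(A)$. We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

Cones contain the origin. The dual of a cone $G$ is $G^*=\{w \mid \langle w,u\rangle\ge0\ \ \forall u\in G\}$. A cone is *solid* if its interior is nonempty, *pointed* if it contains no line, and *full* if it is closed, convex, solid and pointed.

We use two textbook results.

**Separation** [10, Theorems 11.3 and 14.1]. If $S$ is a nonempty convex set, not necessarily closed, and $v\notin S$, then some $a\neq0$ satisfies $\langle a,s\rangle\ge\langle a,v\rangle$ for all $s\in S$. Also, $G^{**}=G$ for every closed convex cone $G$.

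**Fubini's theorem**, in the following special case. A closed set that meets every line parallel to a given coordinate axis in at most one point has Lebesgue measure zero.

We also note that if $u\in\operatorname{int}G$, then for some $\varepsilon>0$,

$$\langle u,w\rangle\ge\varepsilon\|w\|\qquad\text{for all } w\in G^*. \tag{1}$$

Indeed, it suffices to choose $\varepsilon$ so that $u-\varepsilon w/\|w\|\in G$ for every $w\ne0$.

## 3 Characterizing universal duality

Let $A\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times n}$, and let $K\subseteq\mathbb R^p$ be a closed convex cone. The two primal-dual pairs studied in [11] are the *standard form*, in which $p=n$,

$$\inf\{\langle f,x\rangle \mid Ax=b,\ x\in K\},\qquad \sup\{\langle b,y\rangle \mid f-A^*y\in K^*\}, \tag{2}$$

and the *general form*

$$\inf\{\langle f,x\rangle \mid Ax=b,\ Cx-d\in K\},\qquad \sup\{\langle b,y\rangle+\langle d,w\rangle \mid A^*y+C^*w=f,\ w\in K^*\}. \tag{3}$$

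We treat them together. Given closed convex cones $X\subseteq\mathbb R^n$ and $Z\subseteq\mathbb R^N$ and a matrix $M\in\mathbb R^{N\times n}$, consider

$$v_P=\inf\{\langle f,x\rangle \mid x\in X,\ Mx-h\in Z^*\}, \tag{4}$$

$$v_D=\sup\{\langle h,z\rangle \mid z\in Z,\ f-M^*z\in X^*\}. \tag{5}$$

The two forms correspond to the following choices.

| | $M$ | $X$ | $Z$ | $h$ |
|---|---|---|---|---|
| Standard form (2) | $A$ | $K$ | $\mathbb R^m$ | $b$ |
| General form (3) | $\begin{bmatrix}A\\ C\end{bmatrix}$ | $\mathbb R^n$ | $\mathbb R^m\times K^*$ | $(b,d)$ |

Feasible points satisfy $\langle f,x\rangle\ge\langle z,Mx\rangle\ge\langle h,z\rangle$, so $v_P\ge v_D$.

**Definition 3.1.** *Universal duality holds for $M$ if $v_P=v_D$ for all $f$ and $h$, a common infinite value being allowed. For the pairs (2) and (3) we speak of universal duality for $(A,K)$ and for $(A,C,K)$, respectively.*

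The feasible sets of the homogeneous problems are the cones

$$R_P(M)=\{x\in X \mid Mx\in Z^*\},\qquad R_D(M)=\{z\in Z \mid -M^*z\in X^*\}.$$

**Theorem 3.2.** *Let $X$ and $Z$ be closed convex cones. Universal duality fails for $M$ if and only if both $R_P(M)$ and $R_D(M)$ contain a nonzero vector.*

*Proof.* ($\Leftarrow$) Let $x_0\in R_P(M)$ and $z_0\in R_D(M)$ be nonzero, and take $f=-x_0$ and $h=z_0$. A feasible $x$ in (4), or a feasible $z$ in (5), would give respectively

$$0\le\langle z_0,Mx-z_0\rangle\le-\|z_0\|^2,\qquad 0\le\langle x_0,-x_0-M^*z\rangle\le-\|x_0\|^2.$$

Both are impossible, so $v_P=+\infty$ and $v_D=-\infty$.

($\Rightarrow$) Choose $f$, $h$ and a real number $\alpha$ with $v_D<\alpha<v_P$. Since $\alpha<v_P$, the point $(-h,\alpha)$ lies outside the convex set

$$\{(u-Mx,\ \langle f,x\rangle+s) \mid u\in Z^*,\ x\in X,\ s\ge0\}.$$

Separation gives $(z,\lambda)\neq0$ such that, for all these $u$, $x$ and $s$,

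$$\langle z,u\rangle+\langle\lambda f-M^*z,x\rangle+\lambda s\ \ge\ \lambda\alpha-\langle h,z\rangle .$$

The three variables range independently over cones, so

$$z\in Z^{**}=Z,\qquad \lambda f-M^*z\in X^*,\qquad \lambda\ge0,\qquad \langle h,z\rangle\ge\lambda\alpha .$$

If $\lambda>0$, then $z/\lambda$ is feasible for (5) with value at least $\alpha>v_D$, which is impossible. Hence $\lambda=0$, and $z$ is a nonzero vector in $R_D(M)$.

Replacing $(M,X,Z,f,h)$ by $(-M^*,Z,X,-h,-f)$ turns $(v_P,v_D)$ into $(-v_D,-v_P)$ and exchanges $R_P$ with $R_D$. The same argument therefore gives a nonzero vector in $R_P(M)$. ■

It remains to express this in terms of the two conditions of [11]:

- $\mathrm{P_o}(A,C,K)$: $A$ is onto, and some $x$ satisfies $Ax=0$ and $Cx\in\operatorname{int}K$.
- $\mathrm{P_c}(A,C,K)$: the only $x$ satisfying $Ax=0$ and $Cx\in K$ is $x=0$.

**Corollary 3.3.** *Let $K$ be a solid closed convex cone. Universal duality holds for $(A,C,K)$ if and only if $\mathrm{P_o}(A,C,K)$ or $\mathrm{P_c}(A,C,K)$ holds. It holds for $(A,K)$ if and only if $\mathrm{P_o}(A,I,K)$ or $\mathrm{P_c}(A,I,K)$ holds.*

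*Proof.* In the general form, $\mathrm{P_c}$ says precisely that $R_P=\{0\}$. By Theorem 3.2, it suffices to show that $\mathrm{P_o}$ holds if and only if the cone

$$R_D=\{(y,w) \mid A^*y+C^*w=0,\ w\in K^*\}$$

is $\{0\}$.

Suppose that $\mathrm{P_o}$ holds with the vector $x$, and let $(y,w)\in R_D$. Then $\langle w,Cx\rangle=-\langle y,Ax\rangle=0$, so $w=0$ by (1). Since $A$ is onto, $y=0$ as well.

Conversely, suppose that $R_D=\{0\}$ and take $f=0$. For every $(b,d)$ we have $v_D=0$, hence $v_P=0$ by Theorem 3.2, so the primal problem is feasible. Letting $b$ vary shows that $A$ is onto. Taking $b=0$ and $d\in\operatorname{int}K$ gives an $x$ with $Ax=0$ and $Cx\in d+K\subseteq\operatorname{int}K$.

Finally, the standard form has the same cone $R_P$ as the general form with $C=I$, and their cones $R_D$ correspond under $y\mapsto(y,-A^*y)$. The second assertion follows. ■

## 4 Genericness of universal duality

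Fix closed convex cones $X$ and $Z$. Let $\Sigma\subseteq\mathbb R^{N\times n}$ be the set of matrices for which universal duality fails.

**Lemma 4.1.** *If $x\in R_P(M)$ and $z'\in R_D(M')$, then $\langle z',(M'-M)x\rangle\le0$.*

*Proof.* Since $x\in X$ and $-(M')^*z'\in X^*$, we have $\langle z',M'x\rangle\le0$. Since $z'\in Z$ and $Mx\in Z^*$, we have $\langle z',Mx\rangle\ge0$. ■

**Theorem 4.2.** *For any closed convex cones $X$ and $Z$, the set $\Sigma$ is closed and has Lebesgue measure zero. In particular, its complement is open and dense.*

*Proof.* For a matrix position $(i,j)$ and signs $\sigma,\tau\in\{-1,1\}$, let $\Sigma_{ij}^{\sigma\tau}$ be the set of matrices $M$ for which there exist $x\in R_P(M)$ and $z\in R_D(M)$ with

$$\|x\|_\infty=\|z\|_\infty=1,\qquad x_j=\sigma,\qquad z_i=\tau .$$

By Theorem 3.2 and scaling, $\Sigma$ is the union of these $4Nn$ sets. Each of them is closed, because $(x,z)$ ranges over a compact set and the conditions on $(M,x,z)$ are preserved under limits.

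Suppose that $M,M'\in\Sigma_{ij}^{\sigma\tau}$ agree outside position $(i,j)$. Let $(x,z)$ and $(x',z')$ be corresponding vectors, and put $t=M'_{ij}-M_{ij}$. Lemma 4.1 gives

$$t\sigma\tau=t\,z'_i\,x_j=\langle z',(M'-M)x\rangle\le0 .$$

Exchanging $M$ and $M'$ gives $-t\sigma\tau\le0$, so $t=0$.

Thus $\Sigma_{ij}^{\sigma\tau}$ meets each line parallel to the $(i,j)$ axis at most once. By Fubini's theorem it has measure zero, and hence so does $\Sigma$. A set of measure zero contains no ball, so the complement of $\Sigma$ is dense. ■

The two rows of the table in Section 3 now give all four genericness theorems of [11].

**Corollary 4.3.** *Fix a closed convex cone $K$. The pairs $(A,C)$ for which universal duality holds for $(A,C,K)$ form an open dense subset of $\mathbb R^{m\times n}\times\mathbb R^{p\times n}$ whose complement has Lebesgue measure zero. When $p=n$, the same is true in $\mathbb R^{m\times n}$ of the matrices $A$ for which universal duality holds for $(A,K)$.*

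**Remark 4.4.** The proof gives more than was stated. If $M$ and $M'$ are any two matrices in $\Sigma_{ij}^{\sigma\tau}$, the same two applications of Lemma 4.1 give

$$|M'_{ij}-M_{ij}|\le\sum_{(k,l)\ne(i,j)}|M'_{kl}-M_{kl}| .$$

So $\Sigma$ is a union of at most $4Nn$ graphs of Lipschitz functions on subsets of $\mathbb R^{Nn-1}$, and its Hausdorff dimension is at most $Nn-1$. Also, the use of Fubini's theorem is valid for any product of atomless probability measures. A random matrix with independent atomless entries therefore has universal duality almost surely, even if the entries have no densities.

## 5 Testing for universal duality

For completeness we also prove the test of [11]. In this section $p\ge1$ and $K$ is full, so $0\notin\operatorname{int}K$. The following fact is well known.

**Lemma 5.1.** *The set $\operatorname{int}K\cap\operatorname{int}K^*$ is nonempty.*

*Proof.* The cone $K^*$ is solid, since a nonzero vector orthogonal to it would span a line in $K^{**}=K$. If the two interiors were disjoint, separating $0$ from $\operatorname{int}K-\operatorname{int}K^*$ would give $a\ne0$ with $a\in K^*$ and $-a\in K$. Then $-\|a\|^2\ge0$, a contradiction. ■

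**Theorem 5.2.** *Let $K\subset\mathbb R^p$ be full with $p\ge1$, let $e\in\operatorname{int}K\cap\operatorname{int}K^*$, and put*

$$\bar r=\sup_{x,r}\{r \mid Ax=0,\ Cx-re\in K,\ \langle Cx,e\rangle=1\}.$$

(a) *$\mathrm{P_o}(A,C,K)$ holds if and only if $\bar r>0$ and $A$ is onto.*

(b) *$\mathrm{P_c}(A,C,K)$ holds if and only if $\bar r<0$ and $\mathcal N(A)\cap\mathcal N(C)=\{0\}$.*

*Proof.* Let $L=C(\mathcal N(A))$. In terms of $u=Cx$, the constraints read $u\in L$, $u-re\in K$ and $\langle u,e\rangle=1$.

By (1) with $G=K^*$, we have $\langle k,e\rangle\ge\varepsilon\|k\|$ for all $k\in K$. This has two consequences. First, every nonzero $u\in K$ can be scaled so that $\langle u,e\rangle=1$. Second, feasible pairs satisfy $\varepsilon\|u-re\|\le1-r\|e\|^2$. The feasible pairs $(u,r)$ with $r\ge-1$ thus form a compact set, and the supremum is attained whenever $\bar r\ge0$.

Now $u\in K$ if and only if $u-re\in K$ for some $r\ge0$. Likewise, $u\in\operatorname{int}K$ if and only if this holds for some $r>0$. Therefore

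$$\bar r>0\iff L\cap\operatorname{int}K\ne\emptyset,\qquad \bar r\ge0\iff L\cap K\ne\{0\}.$$

The first equivalence gives (a). The second gives (b), because $\mathrm{P_c}(A,C,K)$ says that $L\cap K=\{0\}$ and $\mathcal N(A)\cap\mathcal N(C)=\{0\}$. ■

By Corollary 3.3, this decides universal duality for $(A,C,K)$ and, on taking $C=I$, for $(A,K)$.

## 6 Conclusions

Universal duality fails exactly when both homogeneous problems have nonzero solutions, as one separation argument shows. Once the position and sign of a largest coordinate of each solution are recorded, one entry of the constraint matrix is determined by the rest. This yields metric and topological genericness together, for both forms of the problem and for all closed convex cones. It removes the need for Zalgaller's theorem, results on touching cones, measures on the Grassmann manifold, and case distinctions by rank.

## References

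[1] T. Ajayi, A. Gupte, A. Khademi, and A. J. Schaefer. On strong duality, theorems of the alternative, and projections in conic optimization. arXiv:2009.06550.

[2] D. Amelunxen and M. Lotz. Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016.

[3] D. Amelunxen, M. Lotz, and J. Walvin. Effective condition number bounds for convex regularization. arXiv:1707.01775.

[4] J. Dunagan, D. A. Spielman, and S.-H. Teng. Smoothed analysis of Renegar's condition number for linear programming. arXiv:cs/0302011.

[5] M. Dür, B. Jargalsaikhan, and G. Still. Genericity results in linear conic programming—a tour d'horizon. *Math. Oper. Res.*, 42:77–94, 2017.

[6] M. B. McCoy and J. A. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.

[7] H. D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, pages 183–193. Princeton University Press, 1956.

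[8] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[9] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Math. Programming*, 70:279–351, 1995.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] S. P. Schurr, A. L. Tits, and D. P. O'Leary. Universal duality in conic convex optimization. *Math. Programming*, 109:69–88, 2007. Theorem numbers refer to the version revised April 18, 2005.

[12] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[13] V. A. Zalgaller. $k$-dimensional directions singular for a convex body $F$ in $R^n$. *Zap. Naučn. Sem. Leningrad. Otdel. Mat. Inst. Steklov.*, 27:67–72, 1972.
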